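# A Short Proof of Equilibrium Learning in Causal Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Causal Markov Game, each agent sees a private intuition before acting, and hidden variables tie these intuitions to rewards and transitions. The main learning theorem of Maiti and Bareinboim [2026] states that their algorithm CNash-VI-FO finds an $\epsilon$-approximate Causal Nash Equilibrium in $O(H^4S^2A^2\iota/\epsilon^2)$ episodes. We give a shorter proof for the same algorithm, with the same assumptions and logarithmic factor. We write the algorithm as a single update on a graph of chance nodes, and we control its confidence gaps through a product that telescopes along the observed trajectories. The only tail bounds used are Markov's inequality and Hoeffding's inequality for independent samples, once each. We also give brief proofs of the other two theorems of that paper.

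## 1 Introduction

Optimistic value iteration is a basic method for learning equilibria of an unknown game. The learner keeps upper and lower value estimates, plays an equilibrium of the upper ones, and returns the policy for which the two were closest [Liu et al., 2021]. Maiti and Bareinboim [2026], henceforth MB, carry this method to games with unobserved confounders, where the distribution of the agents' intuitions must also be learned.

However, their analysis has many parts. Rewards, transitions and intuitions each receive a martingale confidence bound. The gap between the estimates is then unrolled into an expected sum of capped bonuses, and Azuma's inequality compares that sum with the bonuses actually collected. The following example suggests a more direct route.

**Example 1.1 (A bounded gap gives a telescoping product).** Suppose a random walk moves from $v$ to $w$, and a function $g\le H$ satisfies $g(v)\le \mathbb E\,g(w)+c_v$ with $c_v\ge0$. Put $u=2H-g$. Since $u\ge H$, we have $\mathbb E\,u(w)\le u(v)e^{c_v/H}$. The factors $e^{-c_v/H}u(w)/u(v)$ therefore have a product of mean at most one, and all intermediate values of $u$ cancel. If $g$ vanishes where the walk ends, this compares the initial gap directly with the *realized* sum of the $c_v$, however large they are. □

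Our contributions are as follows, with theorems numbered as in MB.

1. We prove the sample complexity theorem (Thm. 3.2) at full strength and with an explicit constant, using one confidence bound, one backward induction and the product of Ex. 1.1. The whole proof is in Appendices A.1 and B.
2. We give brief proofs of the separation theorem (Thm. 2.4) and the asymptotic convergence theorem (Thm. 3.3).

No lemma of MB is assumed.

### 1.1 Preliminaries

**Notation.** There are $n$ agents, a horizon $H$, a state set $\mathcal S$ of size $S$, and an initial state $s_1$. Agent $i$ has an action set $\mathcal A_i$ of size $A_i$. We put $\mathcal A=\prod_i\mathcal A_i$, $A=|\mathcal A|$ and $m\vee1=\max\{m,1\}$.

**Hoeffding's inequality.** The average of $m$ i.i.d. variables taking values in an interval of length $R$ differs from its mean by more than $b$ with probability at most $2e^{-2mb^2/R^2}$ [Hoeffding, 1963].

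### 1.2 Related Work

The only earlier proof of Thm. 3.2 that we know is in MB, Appendix D. Its closest predecessor is the analysis of multi-player Nash value iteration by Liu et al. [2021, Thm. 15 of the arXiv version]. Like Azar et al. [2017], both use concentration of additive martingales to bound the accumulated gaps. In the single-agent setting, Kaufmann et al. [2021] instead compare visit counts with their expectations. Our product makes both steps unnecessary.

| Step | MB | This paper |
|---|---|---|
| Estimation | Three martingale bounds, two converted from $\ell_1$ | One scalar i.i.d. bound |
| Certificate | Separate $Q$ and $W$ steps, with a best-response recursion | One step, against a fixed deviation |
| Decay of the gap | Capped bonuses, a case split, an unrolled recursion, Azuma's inequality | A telescoping product, Markov's inequality |
| Counting | Two sums | One sum |

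Several ingredients are standard. The certificate induction follows Dann et al. [2019], Liu et al. [2021] and MB. The union bound over vertices of a cube is the idea of Weissman et al. [2003], drawing samples in advance is described by Lattimore and Szepesvári [2020, Sec. 4.6], and the bonus count follows Jaksch et al. [2010]. Exponential drift arguments are classical [Hajek, 1982], and a related supermartingale with multiplicative corrections appears in Zhou et al. [2026, Lem. 9]. What we add is the uniform treatment of nodes and the use of the ratios of $2H-g$ to analyze the confidence gap.

## 2 Causal Markov Games

We recall the model of MB and then describe an episode as a walk.

**Definition 2.1 (Causal Markov Game).** Stage $t\le H$ of a CMG has latent variables $U^C_t$, $\mathbf U_{a,t}=(U_{i,t})_i$, $(U_{y_i,t})_i$ and $U_{s,t+1}$. All of these are independent across components, stages and episodes. Intuitions, rewards and the next state are generated by measurable maps, which may depend on $t$:

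$$
\begin{aligned}
X'_{i,t}&=f_{X_i}(S_t,U_{i,t},U^C_t),\\
Y_{i,t}&=f_{Y_i}(S_t,\mathbf X_t,\mathbf U_{a,t},U^C_t,U_{y_i,t}),\\
S_{t+1}&=f_S(S_t,\mathbf X_t,\mathbf U_{a,t},U^C_t,U_{s,t+1}).
\end{aligned}\tag{1}
$$

Under a *counterfactual policy* $\sigma$, each agent draws its executed action $X_{i,t}$ from $\sigma_{i,t}(\cdot\mid S_t,X'_{i,t})$ using fresh private randomness. *Natural play* is the policy $\mathbf X_t=\mathbf X'_t$. Below, "policy" always means counterfactual policy.

**Definition 2.2 (Nodes and samples).** An episode starts at $v_1=(1,s_1)$ and alternates between two kinds of nodes. A visit to a node $v$ produces a *sample* $(\mathbf y,z)$, where $z$ has $d_v$ possible values, and then a next node $w$.

1. At a *state node* $v=(t,s)$, the sample is $(\mathbf 0,\mathbf X'_t)$ and $d_v=A$. The policy then draws $\mathbf X_t$, and $w=(t,s,z,\mathbf X_t)$.
2. At an *action node* $v=(t,s,\mathbf x',\mathbf x)$, the sample is $(\mathbf Y_t,S_{t+1})$ and $d_v=S$. Here $w=(t+1,z)$.

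After $2H$ moves the walk reaches a *terminal node* $(H+1,s)$.

**Lemma 2.3 (Sampling at a node).** *Each nonterminal node $v$ has a fixed law $P_v$ such that, on every visit to $v$, the sample has conditional law $P_v$ given everything observed so far. This holds even when policies are chosen using earlier episodes.*

Write $\mathbb E_v^\sigma$ for expectation over one move from $v$ under $P_v$ and the policy $\sigma$. Agent $i$'s expected remaining reward is zero at terminal nodes and otherwise satisfies

$$
V_i^\sigma(v)=\mathbb E^\sigma_v[y_i+V_i^\sigma(w)].\tag{2}
$$

The first theorem of MB says that interventions do not determine the payoff of natural play.

**Theorem 2.4 (Separation from Markov games).** *Let $G$ be a finite Markov game with horizon $H$ and $A\ge2$, and let $\mu$ be the payoff vector of a Markov Nash equilibrium. There are two CMGs that have the transitions and mean rewards of $G$ under every intervention $\mathrm{do}(\mathbf X_t=\mathbf x)$, and whose natural payoffs satisfy $\mu_1<\mu<\mu_2$ in every coordinate. Both gaps can be made arbitrarily large.*

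The lemma and the theorem are proved in Appendix A.

## 3 Learning in Causal Markov Games

From now on, rewards lie in $[0,1]$.

### 3.1 Learning with Observable Natural Actions

Here all intuitions are revealed after the agents act, so the learner sees every sample.

**Definition 3.1 (Approximate equilibrium).** The *exploitability* of a policy $\pi$ is

$$
\operatorname{expl}(\pi)=\max_i\sup_{\pi_i'}\Big(V_i^{(\pi_i',\pi_{-i})}(v_1)-V_i^\pi(v_1)\Big).
$$

The policy is an *$\epsilon$-approximate Causal Nash Equilibrium* (CNE) if $\operatorname{expl}(\pi)\le\epsilon$.

If $A=1$, the only policy is an exact CNE, so assume $A\ge2$. Fix a number of episodes $K$ and $p\in(0,1)$, and put $\iota=\log(SA^2KH/p)$. Note that $e^\iota\ge4$.

**Algorithm: CNash-VI-FO.** Before episode $k$, let $N_v$ be the number of past visits to $v$, and let $\hat P_v$ be the empirical law of its samples. If $N_v=0$, take any law with $\mathbf y=\mathbf 0$. Define $\hat{\mathbb E}^\sigma_v$ by using $\hat P_v$ in place of $P_v$, and set

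$$
b_v=16H\sqrt{\frac{d_v\,\iota}{N_v\vee1}}.
$$

Starting from zero at terminal nodes, compute a policy $\pi=\pi^k$ and the following tables backwards:

$$
\begin{aligned}
\overline V_i(v)&=\min\big\{H,\ \hat{\mathbb E}^\pi_v[y_i+\overline V_i(w)]+b_v\big\},\\
\underline V_i(v)&=\max\big\{0,\ \hat{\mathbb E}^\pi_v[y_i+\underline V_i(w)]-b_v\big\}.
\end{aligned}\tag{3}
$$

At each state node, $\pi$ is chosen as a Bayesian Nash equilibrium for the empirical intuition law and the payoffs $\overline V_i(w)$. That is, every unilateral deviation $\sigma=(\pi_i',\pi_{-i})$ satisfies

$$
\hat{\mathbb E}^\sigma_v[y_i+\overline V_i(w)]\le\hat{\mathbb E}^\pi_v[y_i+\overline V_i(w)].\tag{4}
$$

At action nodes, (4) holds with equality because no agent moves. The learner plays $\pi^k$ for one episode and records

$$
\Delta_k=\max_i\big(\overline V_i(v_1)-\underline V_i(v_1)\big).
$$

After $K$ episodes it returns a policy $\pi^{\rm out}=\pi^k$ with the smallest $\Delta_k$. Both tables take values in $[0,H]$; for $\underline V_i$, this is because each stage adds at most one.

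This is exactly Algorithm 2 of MB. The tables are their $\overline Q,\underline Q$ at action nodes and their $\overline W,\underline W$ at state nodes. MB also assign the pair $(H,0)$ to unvisited action nodes and cap the bonus at $H$ at state nodes. Neither convention changes (3): at such nodes the empirical expectations lie in $[0,H]$, so any bonus of at least $H$ gives $(H,0)$.

**Theorem 3.2 (Sample complexity).** *With probability at least $1-p$,*

$$
\operatorname{expl}(\pi^{\rm out})\le514\,H^2SA\sqrt{\iota/K}.
$$

*On this event, $\pi^{\rm out}$ is an $\epsilon$-approximate CNE whenever*

$$
K\ge C\,\frac{H^4S^2\big(\prod_iA_i\big)^2\iota}{\epsilon^2},\qquad C=514^2.
$$

The proof is in Appendix B. It allows correlated intuitions, dependence between rewards and next states, and any number of agents with a single action.

### 3.2 Learning without Observable Natural Actions

Now let $n=2$, and suppose the second agent's intuition is hidden. Call a node *reachable* if it is visited with positive probability when both agents act uniformly at random.

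**Algorithm: CNash-VI-NO.** The learner collects $K$ independent episodes of uniform play and estimates the law of $X'_{1,t}$ given $S_t$ by frequencies. Identification routines estimate the law of $X'_{2,t}$ given $(S_t,X'_{1,t})$, the mean rewards at action nodes, and their transitions for $t<H$. All estimates are valid distributions or means in $[0,1]$. The learner multiplies the two intuition estimates and solves the resulting model by exact backward induction, obtaining $\hat\pi_K$.

Of MB's Assumptions E.1–E.3, only the last is needed. It requires the identification routines to converge almost surely to the true, correctly labeled quantities wherever the conditioning event has positive probability under uniform play.

**Theorem 3.3 (Asymptotic convergence).** *Under this assumption, almost surely $\operatorname{expl}(\hat\pi_K)\to0$ and every limit point of $(\hat\pi_K)$ is an exact CNE.*

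The proof is in Appendix C.

## 4 Conclusions

CNash-VI-FO performs the same update at every node, so one confidence bound and one induction cover both of its layers. Because its confidence gap is bounded, the additive one-step estimate for that gap becomes a multiplicative one and telescopes. This recovers the rate of MB without a martingale concentration inequality.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.3

Let $\xi_t$ collect the latents in (1). It is independent of everything observed up to arrival at $(t,s)$, including the current policy. Since $\mathbf X'_t$ is a fixed function of $(s,\xi_t)$, the claim holds at state nodes.

Observing $\mathbf X'_t=\mathbf x'$ conditions $\xi_t$ on an event determined by $(t,s,\mathbf x')$. The executed actions depend only on observed quantities and fresh randomness, so seeing them leaves this conditional law unchanged. Since $(\mathbf Y_t,S_{t+1})$ is a fixed function of $(s,\mathbf x,\xi_t)$, the claim holds at action nodes. At nodes that no policy visits with positive probability, take any law with $\mathbf y=\mathbf 0$. □

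### A.2 Proof of Theorem 2.4

We use a symmetric form of MB's mean-zero perturbation. Let $X'_{i,t}=U_{i,t}$ be uniform on $\mathcal A_i$, and use $U_{s,t+1}$ to sample the transitions of $G$. With $r_{i,t}$ denoting the mean rewards of $G$, set

$$
Y_{i,t}=r_{i,t}(S_t,\mathbf X_t)+\lambda\big(\mathbf 1\{\mathbf X_t=\mathbf U_{a,t}\}-1/A\big).
$$

The bracket has mean zero under every intervention and equals $1-1/A$ under natural play. The law of states and actions does not depend on $\lambda$. Each natural payoff is therefore affine in $\lambda$ with slope $H(1-1/A)>0$. Take $\lambda$ sufficiently negative for one game and sufficiently positive for the other. □

## B Proofs for Section 3.1

### B.1 One Confidence Bound

Let $I=\{i:A_i\ge2\}$, so that $1\le|I|\le A$. Call an episode *accurate* if its estimates satisfy

$$
\big|(\hat{\mathbb E}^\sigma_v-\mathbb E^\sigma_v)[y_i+F(w)]\big|\le b_v\tag{5}
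$$

for every nonterminal $v$, every $i\in I$, every policy $\sigma$, and every function $F$ from nodes to $[0,H]$. Accuracy is determined before the episode is played.

**Lemma B.1.** *With probability at least $1-p/2$, all $K$ episodes are accurate.*

*Proof.* Averaging over the policy's actions replaces $F(w)$ in both expectations by the same $f(z)$, with $f\in[0,H]^{d_v}$. The difference in (5) is affine in $f$, so it suffices to check the $2^{d_v}$ vertices of this cube. The variable $y_i+f(z)$ lies in $[0,2H]$, so (5) is automatic when $N_v=0$.

By Lem. 2.3, the run has the same law if we draw $K$ independent samples from each $P_v$ in advance and reveal one at each visit. Fix $v$, $i$, a vertex $f$ and a count $1\le m\le K$. By Hoeffding's inequality, the first $m$ samples violate the bound with probability at most $2e^{-128d_v\iota}$.

Each of $2$, $2^{d_v}$ and $AK$ is at most $e^{d_v\iota}$. The probability of any violation at $v$ is thus at most

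$$
2\cdot2^{d_v}AK\,e^{-128d_v\iota}\le e^{-2\iota}.
$$

There are at most $2HSA^2\le2pe^\iota$ nonterminal nodes, so the total failure probability is at most $2pe^{-\iota}\le p/2$. □

### B.2 The Certificate

**Lemma B.2.** *If episode $k$ is accurate, then $\operatorname{expl}(\pi^k)\le\Delta_k$.*

*Proof.* Write $\pi=\pi^k$. Only agents in $I$ can deviate, so fix $i\in I$ and $\sigma=(\pi_i',\pi_{-i})$. We show by backward induction that $V_i^\sigma\le\overline V_i$ and $V_i^\pi\ge\underline V_i$. All four functions vanish at terminal nodes. At any other node, (2), (5), the induction hypothesis and (4) give

$$
\begin{aligned}
V_i^\sigma(v)&\le\hat{\mathbb E}_v^\sigma[y_i+\overline V_i(w)]+b_v\le\hat{\mathbb E}_v^\pi[y_i+\overline V_i(w)]+b_v,\\
V_i^\pi(v)&\ge\hat{\mathbb E}_v^\pi[y_i+\underline V_i(w)]-b_v.
\end{aligned}
$$

True values lie in $[0,H]$, so both inequalities survive the clipping in (3). Subtract them at $v_1$. □

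### B.3 Proof of Theorem 3.2

**The product.** Consider an accurate episode $k$ with policy $\pi$. Let $i$ attain the maximum defining $\Delta_k$, and put $g=\overline V_i-\underline V_i$. At every nonterminal node,

$$
g(v)\le\hat{\mathbb E}^\pi_v\,g(w)+2b_v\le\mathbb E^\pi_v\,g(w)+4b_v.
$$

The first inequality drops the clipping in (3). For the second, take any $j\in I$, apply (5) to $y_j+\overline V_i(w)$ and to $y_j+\underline V_i(w)$, and subtract. Since $u=2H-g$ is at least $H$,

$$
\mathbb E^\pi_v\,u(w)\le u(v)+4b_v\le u(v)\,e^{4b_v/H}.\tag{6}
$$

Let $B_k$ be the sum of $b_v$ over the nonterminal nodes visited in episode $k$. Multiplying over its $2H$ moves, define

$$
M_k=\prod_{v\to w}\frac{u(w)}{u(v)}\,e^{-4b_v/H}
=\frac{e^{-4B_k/H}}{1-\Delta_k/(2H)}
\ge\exp\Big(\frac{\Delta_k-8B_k}{2H}\Big).
$$

The equality holds because $u$ starts at $2H-\Delta_k$ and ends at $2H$. For an inaccurate episode, put $M_k=0$.

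The function $u$, the bonuses and the policy are fixed before the episode begins. By Lem. 2.3 and (6), each factor has conditional mean at most one given the past. Hence $\mathbb E[M_1\cdots M_K]\le1$, and Markov's inequality gives $M_1\cdots M_K\le2/p\le e^\iota$ with probability at least $1-p/2$. Together with Lem. B.1, this shows that with probability at least $1-p$, all episodes are accurate and

$$
\sum_k\Delta_k\le8\sum_kB_k+2H\iota.\tag{7}
$$

**The count.** Let $T_v$ be the total number of visits to a nonterminal node $v$. Then

$$
\sum_vT_v=2HK,\qquad \sum_vd_v=HSA+HS^2A^2\le2HS^2A^2.
$$

The bound $\sum_{m=0}^{T-1}(m\vee1)^{-1/2}\le2\sqrt T$ and Cauchy–Schwarz give

$$
\sum_kB_k\le32H\sqrt\iota\,\sum_v\sqrt{d_vT_v}\le64H^2SA\sqrt{K\iota}.
$$

By Lem. B.2 and (7),

$$
\operatorname{expl}(\pi^{\rm out})\le\min_k\Delta_k\le512H^2SA\sqrt{\iota/K}+2H\iota/K.
$$

This proves the theorem when $\iota\le K$. When $\iota>K$, the trivial bound $\operatorname{expl}(\pi^{\rm out})\le H$ suffices. □

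## C Proofs for Section 3.2

*Proof of Theorem 3.3.* We replace MB's value-error recursion by the classical closed-graph argument for equilibria [Fudenberg and Tirole, 1991].

A *model* $\theta$ lists the intuition laws, the mean rewards, and the transitions for $t<H$. Models and policies form compact sets. By (2), payoffs are polynomials in the pair $(\theta,\pi)$. The exploitability $e(\theta,\pi)$ is a maximum of such polynomials over a compact set of deviations, so it is continuous.

Let $\theta$ be the true model and $\theta_K$ its estimate. Exact planning is (3)–(4) in the model $\theta_K$ with zero bonuses. The two tables then coincide, and the induction of Lem. B.2 gives $e(\theta_K,\hat\pi_K)=0$. By the identification assumption and the strong law of large numbers, $\theta_K\to\theta$ at all reachable nodes almost surely. Fix an outcome where this holds.

Every subsequence of $(\theta_K,\hat\pi_K)$ has a further subsequence converging to some $(\theta^*,\pi^*)$, and $e(\theta^*,\pi^*)=0$ by continuity. The models $\theta^*$ and $\theta$ agree at reachable nodes. Since uniform play tries every action, no policy leads from these nodes to an unreachable nonterminal node in either model. All payoffs therefore agree, and $e(\theta,\pi^*)=0$. Thus every limit point of $(\hat\pi_K)$ is a CNE, and compactness and continuity give $e(\theta,\hat\pi_K)\to0$. □
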